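# The Shape of Demand Noise Sets the Regret of Pricing and Ordering with Perishable Inventory in a Changing Environment

Claude

*Autonomous unpublished manuscript*

Keskin, Li, and Song (2022) study a retailer that prices and orders a perishable product for $T$ periods while the demand curve changes at unknown times. Up to logarithms, they obtain regret $T^{2/3}$ for nonparametric demand noise and $T^{1/2}$ for exponential-family noise, and they present both rates as best possible. We ask what is best possible for each noise distribution, assuming that the single-period profit is smooth and that its only stationary point is a nondegenerate interior maximum. We prove a lower bound that holds even if the retailer knows the noise distribution. We also prove an upper bound for one policy that knows neither this distribution nor the number $C$ of change-points. When demand is observed, the bounds agree up to logarithms for all log-concave noise and for the five families that those authors name. For gamma noise of shape $\gamma\le2$, the optimal regret is of order $C^{2/(2+\gamma)}T^{\gamma/(2+\gamma)}$. For exponential noise, it is polylogarithmic without change-points and of order $T^{1/3}$ with one. Both change-point bounds extend to censored demand when optimal order levels are interior. For one beta noise distribution, the exponent of $T$ is then $1/2$ if optimal stock stays below the largest possible demand, and $1/3$ if spoilage pushes it above.

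*Key words:* dynamic pricing, perishable inventory, change-points, minimax regret, Hellinger distance, demand censoring.

## 1. Introduction

### 1.1. Overview and Motivation

A demand curve can rotate about the current price without any effect on sales. A retailer must therefore keep testing other prices, and the cost of doing so depends on the demand noise. Keskin, Li, and Song (2022), henceforth KLS, address this dependence by separating nonparametric noise (Setting N) from exponential-family noise (Setting E). Their examples for Setting E are the normal, exponential, gamma, beta, and Poisson families.

These families behave very differently. Near the optimum, a price test of size $u$ costs about $u^2$ per period and shifts demand by about $u$. With normal noise, that shift takes $u^{-2}$ periods to see, and balancing $Tu^2$ against this delay gives $T^{1/2}$. With exponential noise, demand has a sharp floor whose movement shows after $u^{-1}$ periods, and the balance gives $T^{1/3}$.

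Under censoring, only the part of the distribution below the stock level is visible. Spoilage then matters for learning, because it can make it optimal to order more than could ever be sold.

### 1.2. Main Contributions and Qualitative Insights

All results use Assumptions 1 and 2 in §2, which make the profit smooth with a single nondegenerate peak. The censored results also use Assumption 3, which makes optimal order levels interior.

**1.2.1. Bounds for each noise distribution.** Theorem 1 is a lower bound for every instance satisfying the assumptions, with the noise distribution known. Theorem 2 is an upper bound for a policy that uses only the horizon, the costs, and the action set. With observed demand, the two match up to logarithms for log-concave noise and for the five families above. For these distributions, knowing the family is worth at most logarithmic factors, while the shape can produce any exponent in $[0,1/2]$.

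**1.2.2. Censoring and perishability.** KLS leave the theory of censored demand open. Under our assumptions, our policy has regret $\tilde O(\sqrt{CT})$ with censored demand for every noise distribution, where tildes hide powers of $\log T$. For $C\ge1$, censoring does not change the optimal rate for normal, gamma, or Poisson noise. For beta noise it can raise the exponent, and a large enough spoilage buffer removes the increase (Corollary 2).

**1.2.3. The cost of one change-point.** With normal noise, the optimal exponent is $1/2$ with or without a change. With observed demand and gamma noise of shape $\gamma<2$, one change raises it from $(1-1/\gamma)^+$ to $\gamma/(2+\gamma)$ (Theorem 3).

### 1.3. Related Literature

Square-root regret for pricing under abrupt changes goes back to Besbes and Zeevi (2011) and Keskin and Zeevi (2017). Zhao et al. (2023) establish the dependence $\sqrt{CT}$ in generalized linear models. Jiang and Zhao (2026) attain it without knowing $C$ or assuming a minimum change size. For pricing and ordering with censored demand in a stationary environment, Chen et al. (2024) and Han et al. (2026) obtain $\tilde O(\sqrt T)$ under concavity conditions. None of these rates varies with the shape of the noise. Table 1 gives a comparison.

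**Table 1. Regret guarantees with change-points, up to logarithms**

| | Inventory | Censoring | Regret |
|---|---|---|---|
| Keskin and Zeevi (2017) | | | $T^{1/2}$, fixed $C$ |
| KLS | ✓ | numerical | $T^{2/3}$ or $T^{1/2}$, fixed $C$ |
| Jiang and Zhao (2026) | | | $\sqrt{CT}$ |
| This paper, under Assumptions 1–3 | ✓ | ✓ | from $C$ to $\sqrt{CT}$, depending on the noise |

We borrow several ideas. Fast location estimation for nonregular densities is classical (Ibragimov and Has'minskii 1981), as are Hellinger moduli (Donoho and Liu 1991). Our shift estimator is a censored, two-sample relative of the interval tests of Compton and Valiant (2025). They also compare interval tests with Hellinger distance, using an inequality of Bhatt et al. (2021) and Pensia et al. (2023), and Corollary 1 follows that route.

Our policy uses finite differences (Kiefer and Wolfowitz 1952), inventory gradients computed from sales (Huh and Rusmevichientong 2009), and randomized tests on many time scales (Auer et al. 2019, Wei and Luo 2021). Our lower bound combines an uninformative price (Broder and Rusmevichientong 2012) with a block argument in the style of Garivier and Moulines (2011). What we add is the resulting noise-dependent regret rate and a rule for sizing price tests that attains it.

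**Organization of the paper.** The model is in §2 and the policy in §3. We state the main results in §4, outline their analysis in §5, treat the stationary case in §6, and conclude in §7. Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Basic Model Elements

In period $t$, the retailer holds inventory $x_t$, with $x_1=0$. It chooses a price and an order-up-to level
$$a_t=(p_t,y_t)\in\mathcal A=[p_{\min},p_{\max}]\times[y_{\min},y_{\max}]\subset(0,\infty)^2,\qquad y_t\ge x_t .$$
A proportion $q_t$ of the stock perishes, and then demand
$$D_t=\mu_{\theta_t}(p_t)+\varepsilon_t,\qquad \mu_\theta(p)=g(\alpha+\beta p),\quad\theta=(\alpha,\beta),$$
arrives. The function $g$ is increasing and twice continuously differentiable. The parameters $\theta_t$ lie in a compact rectangle $\Theta\subset\mathbb R\times(-\infty,0)$ with nonempty interior. They are fixed in advance and change at most $C$ times. A *segment* is a maximal run of periods with the same parameter.

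The shocks $\varepsilon_t$ are i.i.d. with law $F$, mean zero, and a finite moment generating function near zero. The $q_t$ are i.i.d. beta variables with mean $\bar q$, independent of the shocks. Inventory evolves as $x_{t+1}=[(1-q_t)y_t-D_t^+]^+$. This is the rule of KLS when demand is nonnegative; the positive part prevents negative demand from creating stock.

Let $h,b,w,c>0$ be the holding, lost-sales, disposal, and ordering costs, with $\chi(p):=h-c+b+p>0$. Put $M(y,m)=\mathbb E[((1-q)y-m-\varepsilon)^+]$. The single-period profit of KLS can be written as
$$Q_\theta(p,y)=(b+p)(1-\bar q)y-b\mu_\theta(p)-(w\bar q+c)y-\chi(p)M(y,\mu_\theta(p)).\tag{1}$$

**Assumption 1.** At least one of $\varepsilon_t$ and $q_t$ has a bounded density.

This allows any beta law when the noise is log-concave, and any noise when both beta parameters are at least one. It makes $Q_\theta$ differentiable. With $D=\mu_\theta(p)+\varepsilon$ and $Z=\mathbb I\{D<(1-q)y\}$,
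$$\begin{aligned}\partial_pQ_\theta&=\mathbb E\min\{D,(1-q)y\}+(\chi(p)\mathbb EZ-b)\mu_\theta'(p),\\ \partial_yQ_\theta&=\mathbb E[(b+p)(1-q)-wq-c-\chi(p)(1-q)Z].\end{aligned}\tag{2}$$

Let $G_\theta(a)=\Pi_{\mathcal A}(a+\nabla Q_\theta(a))-a$, where $\Pi$ denotes Euclidean projection.

**Assumption 2.** Each $Q_\theta$ has an interior maximizer $a_\theta^*$ with positive expected sales. There is $\kappa>0$ such that $\|G_\theta(a)\|\ge\kappa\|a-a_\theta^*\|$ for all $\theta\in\Theta$ and $a\in\mathcal A$.

This error bound is weaker than strong concavity. It is an addition to the KLS model, and it excludes profits with several local maxima.

**Assumption 3 (censored demand only).** For all $\theta$ and $p$, every maximizer of $Q_\theta(p,\cdot)$ lies in $(y_{\min},y_{\max})$.

Under Assumption 3, let $\underline z$ and $\overline z$ be the smallest and largest optimal *safety stocks*. These are the extreme values of $y-\mu_\theta(p)$ on the compact set $\{(\theta,p,y):\partial_yQ_\theta(p,y)=0\}$.

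### 2.2. Admissible Policies and Performance Metric

After each period, the retailer sees $q_t$ together with either $D_t$ (*observed demand*) or $\min\{D_t,(1-q_t)y_t\}$ (*censored demand*). A policy may use past observations and its own randomization.

As in KLS, the benchmark is the full-information anticipatory policy. It maximizes $\mathbb E\sum_tQ_{\theta_t}(a_t)$ subject to the inventory constraint, knowing all distributions and the whole sequence $\boldsymbol\theta$. The regret $\Delta^\pi_{\boldsymbol\theta}(T)$ is the shortfall of policy $\pi$ from this value.

An *instance* consists of $g,\Theta,\mathcal A$, the costs, $F$, and the law of $q$. Its minimax regret is
$$\mathcal R(T,C)=\inf_\pi\ \sup_{\boldsymbol\theta\text{ with at most }C\text{ changes}}\Delta^\pi_{\boldsymbol\theta}(T),$$
where $\pi$ may depend on the instance and on $C$.

### 2.3. Two Measures of Noise Shape

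Let $\mathrm{Hel}$ denote Hellinger distance between laws, normalized by $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. For a cutoff $z\in(-\infty,\infty]$, define
$$H_z(u)=\sup_{|v|\le u}\mathrm{Hel}\big(\varepsilon\wedge z,\ (\varepsilon+v)\wedge z\big),$$
$$d_z(v)=\sup_{\text{intervals }I\subset(-\infty,z)}\big|\sqrt{F(I)}-\sqrt{F(I-v)}\big|,\qquad \Lambda_z(u)=\inf_{v\ge u}d_z(v).$$
The function $H_z$ measures how visible a shift is to any test. The function $\Lambda_z$ measures how visible it is to a count of observations in an interval. For either function $\omega$, put
$$\Psi_\omega(T,C)=\sup_{0<u\le1}\min\{Tu^2,\ C/\omega(u)^2\}.$$

Throughout, $K$ denotes a positive constant that may change between occurrences. It depends only on the instance and $z$, and so does the meaning of "large $T$."

## 3. Shift-Matching Pricing and Ordering (SMPO) Policy

Set
$$L=\lceil\log_2T\rceil,\quad e_n=L/\sqrt n,\quad \iota=(p_{\max}-p_{\min})/L,\quad \mathcal U=\{1,\tfrac12,\dots,2^{-(L-1)}\},$$
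and let $\mathcal A'=[p_{\min},p_{\max}-\iota]\times[y_{\min},y_{\max}]$.

A *round* has $L+1$ periods: one base period and one test period for each scale $j=1,\dots,L$. Rounds are grouped into *episodes* $k=1,2,\dots$. Each episode has a reference action $\hat a=(\hat p,\hat y)\in\mathcal A'$, which is arbitrary in the first episode. The policy always orders up to $y_t=\max\{\hat y,x_t\}$, and it charges $\hat p$ in base periods.

For each scale $j$, the episode is cut into consecutive *windows* of $n=2^j$ rounds. Each window draws two independent *marks*: $u$, uniform on $\mathcal U$, and $V$, uniform on $[0,1]$. A window starts *live*. Its scale-$j$ test periods use the price $\hat p+\iota u$ while it is live, and $\hat p$ afterwards.

A *box* is a set $B=[0,q_0]\times I$, where $q_0\in[0,1]$ and $I$ is an interval. Write $B-v=[0,q_0]\times(I-v)$. With observed demand, every box is *visible*. With censored demand, $B$ is visible if $I\subset(-\infty,(1-q_0)\hat y)$. In both cases the retailer can tell whether $(q_t,D_t)$ lies in a visible box. If $B$ is visible, so is $B-v$ for $v\ge0$. Define
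$$d(P,P';v)=\sup_{B\text{ visible}}\big|\sqrt{P(B)}-\sqrt{P'(B-v)}\big|.$$

The policy has three steps.

1. **Inference.** When a window of length $n$ ends, let $\hat P$ and $\hat P'$ be the empirical laws of $(q_t,D_t)$ in its base and test periods. Compute the *resolution*
$$\hat\sigma=\sup\{v\ge0:d(\hat P,\hat P;v)\le4e_n\}\in[0,\infty].$$
Estimate each expectation in (2) at $\hat a$ by its average over the base periods. These averages are observable because $y_t\ge\hat y$. This gives $\hat\nabla_y$.

   If the window is still live, select by a fixed rule some $\hat s\ge0$ with $d(\hat P,\hat P';\hat s)\le2e_n$, if one exists. Replacing $\mu_\theta'(\hat p)$ in (2) by $-\hat s/(\iota u)$ gives $\hat\nabla_p$. Set
$$\hat G=\Pi_{\mathcal A'}(\hat a+\hat\nabla)-\hat a,\qquad r=Le_n+Lu+L^2\hat\sigma/u .$$
The coordinate $\hat G_y$ requires only $\hat\nabla_y$, so it is always available.

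2. **Update.** If $\hat\nabla_p$ is available and $\|\hat G\|\ge2r$, make a *full update* $\hat a\leftarrow\hat a+\hat G/L$. Otherwise, if $\hat G_y\ge2Le_n+1/L$, make a *stock update* $\hat y\leftarrow\hat y+\hat G_y/L$. An update ends the episode and discards all unfinished windows. If several windows call for an update in the same round, the shortest is used.

3. **Control of experimentation.** At the start of each round of episode $k$, compute
$$\rho=\min\Big\{1,\ \min_j\big(\hat\sigma_j^2+k2^j/T\big)\Big\}.$$
Here $\hat\sigma_j$ comes from the latest completed scale-$j$ window of the episode, and scales without one are omitted. Every current window with $Vu^2>\rho$ permanently stops being live.

Step 3 shrinks the price tests when the data show that small shifts are visible. It enlarges them as updates accumulate.

## 4. Main Results and Examples

### 4.1. Main Theoretical Results

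In all results, Assumptions 1 and 2 hold, Assumption 3 holds if demand is censored, and $T\ge3$. Except in §6, we take $1\le C\le T$.

**Theorem 1 (Lower bound).** *Let $z=\infty$ if demand is observed, and fix any $z>\overline z$ if it is censored. Then*
$$\mathcal R(T,C)\ge K^{-1}\Psi_{H_z}(T,C).$$
*The bound holds even if $\theta_t$ takes only two known values, which do not depend on $T$ or $C$.*

Thus the bound also holds under the minimum-shift condition of KLS, for any small enough fixed minimum shift.

**Theorem 2 (Upper bound).** *Let $z=\infty$ if demand is observed, and fix any $z<\underline z$ with $F((-\infty,z))>0$ if it is censored. For every sequence with at most $C$ changes,*
$$\Delta^{\mathrm{SMPO}}_{\boldsymbol\theta}(T)\le K(\log T)^{15}\,\Psi_{\Lambda_z}(T,C).$$
*Such a cutoff $z$ always exists, and $\Psi_{\Lambda_z}(T,C)\le K\sqrt{CT}$.*

The policy does not use $z$. We have not optimized the power of the logarithm.

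**Corollary 1.** *Suppose that demand is observed and that $F$ has a unimodal density $f$. Suppose also that, for some $J_0$, every set $\{x:f(x-v)<tf(x)\}$ with $v\in\mathbb R$ and $0<t<1$ is a union of at most $J_0$ intervals. Every log-concave density qualifies. Then $\mathcal R(T,C)=\tilde\Theta(\Psi_{H_\infty}(T,C))$, and SMPO attains this rate.*

### 4.2. The Families of Setting E

**Corollary 2.** *Let $F$ be a distribution in Table 2, centered and multiplied by a positive constant. Then*
$$\mathcal R(T,C)=\tilde\Theta\big(C^{2/(2+\gamma)}\,T^{\gamma/(2+\gamma)}\big),$$
*and SMPO attains this rate.*

**Table 2. The index $\gamma$, where $\overline\varepsilon$ is the largest possible shock**

| Noise | Observed demand | Censored demand |
|---|---|---|
| Normal | $2$ | $2$ |
| Exponential | $1$ | $1$ |
| Gamma, shape $\gamma_1$ | $\min\{\gamma_1,2\}$ | $\min\{\gamma_1,2\}$ |
| Poisson | $0$ | $0$ |
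| Beta$(\gamma_1,\gamma_2)$ | $\min\{\gamma_1,\gamma_2,2\}$ | $\min\{\gamma_1,\gamma_2,2\}$ if $\underline z>\overline\varepsilon$; $\ \min\{\gamma_1,2\}$ if $\overline z<\overline\varepsilon$ |

The Poisson row concerns an additive Poisson shock, as in KLS. It does not concern Poisson demand with a price-dependent mean.

For example, take Beta$(2,1)$ noise, whose density rises linearly and then drops to zero. With censoring and one change, the optimal regret is $\tilde\Theta(T^{1/2})$ if $\overline z<\overline\varepsilon$ and $\tilde\Theta(T^{1/3})$ if $\underline z>\overline\varepsilon$. The second case requires perishability: if $q\equiv0$, then $\partial_yQ_\theta=-h$ whenever stock exceeds the largest possible demand. The next result shows that every case in the table occurs.

**Proposition 1.** *Let $F$ and the law of $q$ satisfy Assumption 1, and suppose that $F$ has at least two support points below $z^\circ\in\mathbb R$. There is an instance with these laws and linear demand that satisfies Assumptions 2 and 3, with $\underline z$ and $\overline z$ arbitrarily close to $z^\circ$.*

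## 5. Theoretical Analysis

### 5.1. From Profit Loss to Distance

Write $a_t^*=(p_t^*,y_t^*)=a^*_{\theta_t}$ and $\Gamma_\theta(a)=Q_\theta(a_\theta^*)-Q_\theta(a)$. Define $G'_\theta$ like $G_\theta$, with $\mathcal A'$ in place of $\mathcal A$.

**Proposition 2.** *(a) The gradient $\nabla Q_\theta$ is $K$-Lipschitz, and*
$$K^{-1}\|a-a_\theta^*\|^2\le\Gamma_\theta(a)\le K\|a-a_\theta^*\|^2 .$$
*For large $T$, $\|G'_\theta(a)\|\ge\frac\kappa2\|a-a_\theta^*\|$ on $\mathcal A'$.*

*(b) If $y_t=\max\{\hat y_t,x_t\}$ for nonanticipating targets $\hat y_t\in[y_{\min},y_{\max}]$, then*
$$\sum_t\mathbb E(y_t-y_t^*)^2\le K\sum_t\mathbb E(\hat y_t-y_t^*)^2+K\sum_{t:\,\theta_t\ne\theta_{t-1}}\mathbb E\big[((x_t-y_t^*)^+)^2\big].$$

Part (b) holds because spoilage clears excess stock geometrically.

### 5.2. Estimation Errors

Given $\theta$ and $\hat a$, let $P$ be the law of $(q,\mu_\theta(\hat p)+\varepsilon)$, and put $\Lambda^P(u)=\inf_{v\ge u}d(P,P;v)$. Propositions 3–6 concern large $T$.

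**Proposition 3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which every completed window contained in a segment has the following properties.*

*(a) For every $v>0$, $\Lambda^P(v)>6e_n$ implies $\hat\sigma\le v$, and $\hat\sigma<v$ implies $\Lambda^P(v)\ge2e_n$.*

*(b) $|\hat\nabla_y-\partial_yQ_\theta(\hat a)|\le Le_n$. If the window is still live, then $\hat s$ exists and $\|\hat\nabla-\nabla Q_\theta(\hat a)\|\le r$.*

The resolution therefore serves both as an error bar and as an estimate of the noise shape.

### 5.3. Regret due to Experimentation and Delay

A *piece* is a maximal run of complete rounds that lies in one episode and one segment. Let $\hat a_t=(\hat p_t,\hat y_t)$ be the reference action in period $t$, and abbreviate $\Psi=\Psi_{\Lambda_z}(T,C)$.

**Proposition 4.** *On $\mathcal E$, each segment contains at most $KL^3$ episodes. The total numbers of episodes and of pieces are at most $N=L^4C$.*

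**Proposition 5.** $\ \mathbb E\sum_t(p_t-\hat p_t)^2\le KL^{10}\Psi$.

**Proposition 6.** $\ \mathbb E\sum_t\|\hat a_t-a_t^*\|^2\le KL^{15}\Psi$.

Proposition 5 says that Step 3 does not test too much. Proposition 6 says that it tests enough, although the visible part of the noise varies with the stock level.

### 5.4. Changes That Are Hard to See

Fix an interior point $\theta^\circ=(\alpha^\circ,\beta^\circ)$ of $\Theta$, with optimal action $a^\circ=(p^\circ,y^\circ)$. Rotate its demand curve about $p^\circ$ by setting
$$\theta^\eta=(\alpha^\circ-\eta\beta^\circ p^\circ,\ (1+\eta)\beta^\circ),\qquad \delta_\eta=\|a^*_{\theta^\eta}-a^\circ\|.$$

**Proposition 7.** *Let $z$ be as in Theorem 1. There are $\eta_0,\kappa_1\in(0,1]$ such that the following hold for $0<\eta\le\eta_0$.*

*(a) $\theta^\eta\in\Theta$ and $\eta/K\le\delta_\eta\le K\eta$.*

*(b) Fix a policy, $u\in(0,1]$, a block of $n$ consecutive periods, and the parameters before the block. Let*
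$$E=\Big\{\sum_{t\in\text{block}}\|a_t-a^\circ\|^2\le nu^2\Big\}.$$
*If $(n-1)H_z(u)^2\le\kappa_1$, then the probabilities of $E$ with $\theta^\circ$ and with $\theta^\eta$ on the block differ by at most $1/4$. With observed demand, it suffices that $(n-1)H_\infty(\eta u)^2\le\kappa_1$.*

In each block, a policy must either pay to move away from $a^\circ$ or risk missing the rotation.

## 6. Extension: An Unchanging Environment

Define $\Phi_\omega(T)=\sup_{0<u\le1}u\min\{T,\omega(u)^{-2}\}$.

**Theorem 3.** *With observed demand,*
$$K^{-1}\Phi_{H_\infty}(T)\le\mathcal R(T,0)\le K(\log T)^{10}\,\Phi_{\Lambda_\infty}(T).$$
*The upper bound is attained without knowledge of $F$. For the distributions in Table 2, $\mathcal R(T,0)$ is at most polylogarithmic if $\gamma\le1$, and is $\tilde\Theta(T^{1-1/\gamma})$ if $\gamma>1$.*

For $0<\gamma<2$, we have $(1-1/\gamma)^+<\gamma/(2+\gamma)$. For such noise, watching for a single change is polynomially more costly than learning the demand curve in the first place.

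## 7. Concluding Remarks

For profits with a single nondegenerate peak, the rate $T^{1/2}$ cannot be improved under normal noise. It can be improved polynomially for members of each of the other four families named by KLS, and the retailer need not know which family applies.

Our bounds are asymptotic, with constants that depend on the instance, and the faster rates use the additive noise structure exactly. We do not treat profits with several local maxima, so we make no claim about the worst case over all of Setting N. We also leave open the censored rate when a sharp edge of the noise lies in $[\underline z,\overline z]$.

## Appendix A: Proofs of Theoretical Results

We begin with the basic properties of the moduli.

**Lemma A.1.** *(a) For $0<v\le u$, $\Lambda_z(v)\ge\frac v{2u}\Lambda_z(u)$. The same holds for $\Lambda^P$.*

*(b) If $F((-\infty,z))>0$, then $H_z(u)\ge\Lambda_z(u)\ge u/K$ for $0<u\le1$.*

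*(c) Under Assumption 3, $F((-\infty,\underline z))>0$.*

**Proof.** (a) A downward shift preserves the inclusion $I\subset(-\infty,z)$, so $d_z$ is subadditive. For $v'\ge v$ and $i=\lceil u/v\rceil\le2u/v$, we get $\Lambda_z(u)\le d_z(iv')\le i\,d_z(v')$. The same argument applies to visible boxes.

(b) For any set $I$, $|\sqrt{P(I)}-\sqrt{P'(I)}|\le\mathrm{Hel}(P,P')$. This gives the first inequality. Next choose a real $t\le z$ with $F([t-1,t))>0$. The interval $I=(-\infty,t)$ shows that $\Lambda_z(1)>0$, and (a) gives the second inequality.

(c) The function $Q_\theta(p,\cdot)$ is concave, so Assumption 3 gives $\partial_yQ_\theta(p,y_{\min})>0$. By (2), $\mathbb E[(1-q)Z]>0$ wherever $\partial_yQ_\theta=0$. At such points $\mathbb P(\varepsilon<y-\mu_\theta(p))>0$. Apply this where $\underline z$ is attained. Q.E.D.

**Proof of Proposition 1.** Take $m^\circ$ large, and put $y^\circ=m^\circ+z^\circ$ and $D=m^\circ+\varepsilon$. Then $D$ has two support points in $(0,y^\circ)$, the expected sales $S^\circ$ are positive, and $\pi^\circ=\mathbb EZ\in(0,1)$.

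Let $\psi$ be the density of $1-q$. For fixed $\varepsilon$, the function $\mathbb E_q[((1-q)y-m-\varepsilon)^+]$ is convex in $(y,m)$. Where $s=(m+\varepsilon)/y\in(0,1)$, its Hessian form is $y^{-1}\psi(s)(s\,dy-dm)^2$. Integrating over neighborhoods of the two support points shows that $M$ is strongly convex near $(y^\circ,m^\circ)$. Its gradient is Lipschitz, as shown in the next proof.

For small $\tau>0$, set
$$b=\pi^\circ-\tau,\qquad p^\circ=1-b,\qquad\beta^\circ=-S^\circ/\tau,\qquad\alpha^\circ=m^\circ-\beta^\circ p^\circ .$$
Let $g$ be the identity. Choose $w,c>0$ with $w\bar q+c=\mathbb E[(1-q)(1-Z)]$, and set $h=c$. Then $\chi(p^\circ)=1$, and both derivatives in (2) vanish at $(p^\circ,y^\circ)$.

In the coordinates $(y,m)$, where $m=\alpha+\beta p$, equation (1) becomes
$$Q_\theta=\text{affine function}-M(y,m)+\beta^{-1}\big(m-\mu_\theta(p^\circ)\big)\big((1-\bar q)y-M(y,m)\big).$$
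For $\theta$ close to $(\alpha^\circ,\beta^\circ)$, the gradient of the last term has Lipschitz constant $O(\tau)$ near $(y^\circ,m^\circ)$. For small fixed $\tau$, the functions $Q_\theta$ are therefore uniformly strongly concave near $(p^\circ,y^\circ)$.

Now choose, in this order, small neighborhoods of $y^\circ$, $p^\circ$, and $(\alpha^\circ,\beta^\circ)$ as the order range, the price range, and $\Theta$. By continuity, all the required maximizers are interior, sales are positive, and safety stocks are close to $z^\circ$.

It remains to check the error bound. Put $e=a_\theta^*-a$ and $G=G_\theta(a)$. The projection inequality $\langle\nabla Q_\theta(a)-G,e-G\rangle\le0$ and strong concavity give
$$K^{-1}\|e\|^2\le\langle\nabla Q_\theta(a),e\rangle\le\|G\|\big(\|e\|+\|\nabla Q_\theta(a)\|\big)\le K\|G\|\|e\|.$$
Q.E.D.

**Proof of Proposition 2.** (a) By Assumption 1, the density of $(1-q)y-\varepsilon$ is bounded uniformly over $y\ge y_{\min}$. Changing $(y,m)$ by $(dy,dm)$ changes $Z$ only if $|(1-q)y-m-\varepsilon|\le|dy|+|dm|$. Hence $\nabla M$ and $\nabla Q_\theta$ are Lipschitz. Since $\nabla Q_\theta(a_\theta^*)=0$, the upper bound on $\Gamma_\theta$ follows.

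The projection inequality gives $\langle\nabla Q_\theta,G_\theta\rangle\ge\|G_\theta\|^2$. A step along $G_\theta$ with a small constant step size is feasible and gains at least $\|G_\theta\|^2/K$. With Assumption 2, this gives the lower bound on $\Gamma_\theta$.

The maximizer is thus unique and continuous in $\theta$, so it stays a fixed distance from the boundary of $\mathcal A$. For large $T$, it follows that $G'_\theta=G_\theta$ on a ball of fixed radius about $a_\theta^*$. Outside that ball, use $\|G'_\theta-G_\theta\|\le\iota\to0$.

(b) We have $x_t\le(1-q_{t-1})y_{t-1}$, so the actions are feasible. Also,
$$(y_t-y_t^*)^2\le(\hat y_t-y_t^*)^2+((x_t-y_t^*)^+)^2 .$$
If $\theta_t=\theta_{t-1}$, then $(x_t-y_t^*)^+\le(1-q_{t-1})|y_{t-1}-y_{t-1}^*|$, and $q_{t-1}$ is independent of $y_{t-1}$. Take expectations, sum over $t$, and use $x_1=0$ and $\mathbb E(1-q)^2<1$. Q.E.D.

**Proof of Proposition 3.** Condition on the history at the start of a window and on its marks. Consider the two i.i.d. samples that it would collect if it stayed live and were completed. Denote their laws by $P$ and $P'$.

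Divide $[0,1]$ into $n$ cells of equal $q$-probability. Divide $\mathbb R$ into at most $2n$ intervals, each of which is a single point or has demand probability at most $1/n$. Every box lies between two grid boxes whose probabilities differ by at most $3/n$, and there are at most $4n^3$ nonempty grid boxes.

For a fixed box, the Chernoff bound and the inequality $\mathrm{KL}\ge\mathrm{Hel}^2$ give
$$\mathbb P\Big(\big|\sqrt{\hat P(B)}-\sqrt{P(B)}\big|\ge3\sqrt{L/n}\Big)\le2e^{-9L}.$$
For large $T$, $3\sqrt{L/n}+\sqrt{3/n}\le e_n$. Hence, except with probability $KT^{-6}$,
$$\big|\sqrt{\hat P(B)}-\sqrt{P(B)}\big|\le e_n\quad\text{and}\quad\big|\sqrt{\hat P'(B)}-\sqrt{P'(B)}\big|\le e_n\quad\text{for all boxes }B.\tag{A.1}$$

The variables averaged in Step 1 are bounded in absolute value by $K+|\varepsilon|$. By Bernstein's inequality, each average is within $K(\sqrt{L/n}+L/n)\le Ke_n$ of its mean, except with probability $KT^{-6}$. At most $2T$ windows are started, so a union bound yields $\mathcal E$.

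By (A.1), $|d(\hat P,\hat P;v)-d(P,P;v)|\le2e_n$ for all $v\ge0$. This proves (a). The claim about $\hat\nabla_y$ holds once $L\ge K$.

Let $s=\mu_\theta(\hat p)-\mu_\theta(\hat p+\iota u)\ge0$. Since $P'(B-s)=P(B)$, we have $d(\hat P,\hat P';s)\le2e_n$, so $\hat s$ exists. Write $s$ and $\hat s$ in increasing order as $s_1\le s_2$. For visible $B$, the box $B-(s_2-s_1)$ is also visible. Thus both $\sqrt{\hat P(B)}$ and $\sqrt{\hat P(B-(s_2-s_1))}$ are within $2e_n$ of $\sqrt{\hat P'(B-s_2)}$. It follows that $|\hat s-s|\le\hat\sigma$.

Finally, $|s/(\iota u)+\mu_\theta'(\hat p)|\le Ku$. The gradient error is therefore at most $K(e_n+u+L\hat\sigma/u)\le r$. Q.E.D.

**Proof of Proposition 4.** Consider an episode that lies in a segment and ends with a full update. We have $\langle\hat\nabla,\hat G\rangle\ge\|\hat G\|^2$ and $r\le\|\hat G\|/2$, so $\langle\nabla Q_\theta(\hat a),\hat G\rangle\ge\|\hat G\|^2/2$. By smoothness, the update raises $Q_\theta$ by at least $\|\hat G\|^2/(4L)$.

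Since $\|G'_\theta(\hat a)\|\le\frac32\|\hat G\|$, Proposition 2(a) shows that this gain is at least $\Gamma_\theta(\hat a)/(KL)$. Since $r\ge T^{-1/2}$, it is also at least $1/(LT)$. The same calculation in the coordinate $y$ shows that a stock update gains at least $1/(4L^3)$.

Along the episodes contained in one segment, $\Gamma_\theta$ thus decreases from an initial value of at most $K$. Each full update multiplies it by at most $1-1/(KL)$ and can occur only while it is at least $1/(LT)$. There are therefore at most $KL^2$ full updates and $KL^3$ stock updates.

At most $C$ episodes straddle a change-point, and each change-point adds at most one piece. Both totals are at most $KL^3C\le N$. Q.E.D.

**Preparation for Propositions 5 and 6.** Since $\Lambda_z\le1$, we have $\Psi\ge C$. Both propositions are trivial if $\Psi\ge T/4$, so assume otherwise. Choose $u_*\in\mathcal U$ with $\Psi<Tu_*^2\le4\Psi$. The definition of $\Psi$ then forces $\Lambda_z(u_*)^2\ge C/\Psi$.

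Put $n_*=L\Psi/C$, and let $n_1$ be the power of two in $(36L^2n_*,72L^2n_*]$. Call a piece *informative* if $\Lambda^P(u_*)^2\ge1/n_*$. For such a piece, let $u_P\le u_*$ be the smallest element of $\mathcal U$ with $\Lambda^P(u_P)^2\ge1/n_*$. Set $\pi_k=\frac14\min\{1,k/C\}$.

**Lemma A.2.** *For large $T$, the following hold on $\mathcal E$.*

*(a) A piece that is not informative has at most $4L^5$ rounds.*

*(b) After the first $2n_1$ rounds of an informative piece in episode $k$, and until the piece ends,*
$$\pi_ku_P^2\le\rho\le u_*^2+Nn_1/T .$$

**Proof.** (a) With observed demand, $\Lambda^P=\Lambda_\infty$, so every piece is informative. With censored demand, put $\zeta=(\underline z-z)/2$.

Suppose that $\hat y-\mu_\theta(\hat p)\ge z+\zeta$, and take $q_0=\min\{1,\zeta/y_{\max}\}$. Every box $[0,q_0]\times(\mu_\theta(\hat p)+I)$ with $I\subset(-\infty,z)$ is then visible. Hence $\Lambda^P\ge\sqrt{\mathbb P(q\le q_0)}\,\Lambda_z$, and the piece is informative for large $T$.

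A piece that is not informative therefore has $\hat y-\mu_\theta(\hat p)\le\underline z-\zeta$. On this compact set, $\hat y\le y_{\max}-\zeta$, and $\partial_yQ_\theta\ge1/K$ by concavity and continuity. So the $y$-coordinate of $G'_\theta(\hat a)$ is at least $1/K$.

A window of length $n\in[L^5,2L^5)$ has $Le_n\le L^{-1/2}$. If it lies in the piece, then $\hat G_y\ge1/K-Le_n\ge2Le_n+1/L$, and the episode ends. Any $4L^5$ consecutive rounds of an episode contain such a window.

(b) At every scale of length at most $n_1$, the latest completed window lies in the piece. Since $6e_{n_1}<n_*^{-1/2}\le\Lambda^P(u_*)$, Proposition 3(a) gives $\hat\sigma\le u_*$ at length $n_1$. This proves the upper bound.

For the lower bound, consider each term in the definition of $\rho$.

- If $2^j\ge n_*$, then $k2^j/T\ge kn_*u_*^2/(4\Psi)\ge\pi_ku_P^2$.
- If $2^j<n_*$ and $u_P/2\in\mathcal U$, then $\hat\sigma_j\ge u_P/2$. Otherwise, Proposition 3(a) would give $\Lambda^P(u_P/2)\ge2e_{2^j}>n_*^{-1/2}$, contradicting the choice of $u_P$.
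- If $u_P$ is the smallest element of $\mathcal U$, then $u_P^2/4\le T^{-2}\le k2^j/T$.

In each case the term is at least $\pi_ku_P^2$. Q.E.D.

**Proof of Proposition 5.** The statistics in Step 1 depend on the stock only through $\hat y$. A window's marks therefore affect no statistic or update before that window ends. At the start of any round, the marks of each current window have their original distribution, conditionally on $\rho$.

The conditional expected squared price deviation at each scale is thus at most
$$\iota^2\,\mathbb E\big[u^2\,\mathbb I\{Vu^2\le\rho\}\,\big|\,\rho\big]\le K\rho .$$
At most $C+1$ rounds lie outside the pieces. On $\mathcal E$, Lemma A.2 gives
$$\sum_{\text{rounds}}\rho\le C+1+4L^5N+2n_1N+Tu_*^2+Nn_1\le KL^9\Psi .$$
The complement of $\mathcal E$ adds at most one to the expectation of this sum. Summing over the $L$ scales completes the proof. Q.E.D.

**Proof of Proposition 6.** For a piece, let $\delta=\|\hat a-a_\theta^*\|$, and define its *loss* as $\delta^2$ times its number of rounds. On $\mathcal E$, the pieces that are not informative have total loss at most $KL^5N\le KL^9\Psi$. The pieces with $\delta<L^2u_*$ have total loss at most $4L^4\Psi$.

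For each remaining piece, put $\ell=L^8n_*$ and let $n$ be the power of two with $\ell\le n\delta^2<2\ell$. A *probe* is a window of length $n$ that lies in the piece after its first $2n_1$ rounds. A probe is *successful* if its marks satisfy $u=u_P$ and $V\le\pi_k$, where $k$ is the index of the episode.

*Step 1: On $\mathcal E$, an episode does not continue past a successful probe.* By Lemma A.2(b), the probe stays live. We have $\sqrt{n_*/n}\le\delta/L^4$, so $v=13e_n\sqrt{n_*}\,u_P$ is at most $u_P$ for large $T$. Lemma A.1(a) gives $\Lambda^P(v)\ge6.5e_n$, and hence $\hat\sigma\le v$. Therefore
$$r\le Lu_*+14L^3\sqrt{n_*/n}\le15\delta/L .$$
It follows that $\|\hat G\|\ge\kappa\delta/2-r\ge2r$ for large $T$, which triggers an update.

*Step 2: Counting probes.* Condition on the history at the start of episode $k$, and list the probes that would occur if the episode lasted until $T$. This list is deterministic, because $\hat a$ and $\boldsymbol\theta$ are fixed. Its members are disjoint in time and are successful independently, each with probability $\pi_k/L$. By Step 1, on $\mathcal E$ the number of completed probes is bounded by a geometric variable with mean
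$$L/\pi_k\le4L(1+C/k).$$

Each probe has loss at most $2\ell$. The rest of a piece consists of at most $2n_1$ initial rounds and two partial windows, with loss at most $K\ell$. The expected loss of the remaining pieces on $\mathcal E$ is therefore at most
$$KN\ell+8L\ell\sum_{k\le N}(1+C/k)\le KLN\ell=KL^{14}\Psi .$$
Multiply by the $L+1$ periods in a round. Periods outside the pieces add at most $KLC$, and the complement of $\mathcal E$ adds at most $K$. Q.E.D.

**Proof of Proposition 7.** (a) The rotation preserves $\mu(p^\circ)$ and multiplies $\mu'(p^\circ)$ by $1+\eta$. By (2) and $\nabla Q_{\theta^\circ}(a^\circ)=0$,
$$\nabla Q_{\theta^\eta}(a^\circ)=(-\eta S^\circ,0),$$
where $S^\circ>0$ denotes expected sales. Lipschitz continuity of the gradient gives $\delta_\eta\ge\eta/K$. Assumption 2 gives $\kappa\delta_\eta\le\eta S^\circ$.

(b) Consider an action at distance $\varrho$ from $a^\circ$. The two mean demands differ by some $v$ with $|v|\le K\eta\varrho$. Split this shift into $\lceil|v|/(\eta u)\rceil$ equal steps. With observed demand, the triangle inequality bounds the one-period distance by
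$$\mathrm{Hel}^2\le K(1+\varrho^2/u^2)H_z(\eta u)^2.\tag{A.2}$$

With censored demand, the observation is a function of $q$ and $D\wedge y$. Since $y^\circ-\mu_{\theta^\circ}(p^\circ)<z$, there is a constant $\varrho_0>0$ such that $y-\mu_{\theta^\circ}(p)+|v|\le z$ whenever $\varrho\le\varrho_0$. After translation, each step then compares $\varepsilon\wedge z'$ with $(\varepsilon+v')\wedge z'$, where $z'\le z$ and $|v'|\le\eta u$. By data processing, (A.2) still holds.

If $\varrho>\varrho_0$, Lemma A.1(b) gives $\mathrm{Hel}^2\le2\le K\varrho^2H_z(u)^2/u^2$. So in all cases (A.2) holds with $H_z(u)$ in place of $H_z(\eta u)$.

Condition on the history before the block and on the policy's random seed. If $n=1$, then $E$ is already determined. Otherwise, record at most the first $n-1$ observations, stopping before any action that would violate the inequality defining $E$. This record determines whether $E$ occurs.

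Along every path of the record, the one-period squared distances sum to at most $\Sigma=K(n-1)H_z(u)^2$. With observed demand, we may use $H_\infty(\eta u)$ here instead. By backward induction, the Hellinger affinity of the two laws of the record is at least
$$\inf_{\text{paths}}\prod_t(1-\mathrm{Hel}_t^2/2)\ge1-\Sigma/2 .$$
Their total variation distance is thus at most $\sqrt\Sigma$, which is at most $1/4$ for small $\kappa_1$. Q.E.D.

**Proof of Theorem 1.** Fix $\eta\le\eta_0$, to be chosen below independently of $T$ and $C$. For $u\in(0,1]$, put
$$u'=u\min\{1,\delta_\eta/2\},\qquad n=\min\{T,\ 1+\lfloor\kappa_1/H_z(u)^2\rfloor\}.$$
Form $\lfloor T/n\rfloor$ consecutive blocks of length $n$, and define the event $E$ of Proposition 7 for each block using $u'$.

Given a policy, we build a deterministic sequence one block at a time. If assigning $\theta^\circ$ to the next block would give $\mathbb P(E)\ge1/2$, assign it $\theta^\eta$ and call it *rotated*. Otherwise assign it $\theta^\circ$. Stop when $\lceil C/2\rceil$ blocks have been rotated or no block remains, and keep the last value until $T$. If $J$ blocks are rotated, the sequence has at most $\min\{C,2J\}$ changes.

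In a block assigned $\theta^\circ$, the event $E$ fails with probability at least $1/2$. By Proposition 2(a), the expected sum of $\Gamma_{\theta_t}(a_t)$ over that block is at least $nu'^2/K$.

In a rotated block, $E$ has probability at least $1/4$. On $E$, Minkowski's inequality gives
$$\sum_t\|a_t-a^*_{\theta^\eta}\|^2\ge n(\delta_\eta-u')^2\ge n\delta_\eta^2/4 .$$
The expected sum of $\Gamma_{\theta_t}(a_t)$ is then at least $\kappa_2n\eta^2$, where $\kappa_2>0$ does not depend on $\eta$.

We must also account for the benchmark's inventory constraint. The benchmark does at least as well as playing $(p_t^*,\max\{y_t^*,x_t\})$. Under that rule $y_{t-1}\le y_t^*+\delta_\eta$, so
$$(x_t-y_t^*)^+\le\delta_\eta\,\mathbb I\{q_{t-1}\le\delta_\eta/y_{\min}\}.$$
By Proposition 2, the benchmark falls short of $\sum_tQ_{\theta_t}(a_t^*)$ by at most $KJ\eta^2\,\mathbb P(q\le K\eta)$. Choose $\eta$ so small that this is at most $J\kappa_2\eta^2/2$.

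After this deduction, each rotated block contributes at least $n/K$ to the regret, and each other assigned block at least $nu^2/K$. Either $J=\lceil C/2\rceil$ or all blocks were assigned. The regret is therefore at least
$$K^{-1}\min\{Cn,Tu^2\}\ge K^{-1}\min\{C/H_z(u)^2,\ Tu^2\}.$$
Take the supremum over $u$. Q.E.D.

**Proof of Theorem 2.** The benchmark earns at most $\sum_tQ_{\theta_t}(a_t^*)$. For large $T$, Propositions 2, 5, and 6 give
$$\Delta^{\mathrm{SMPO}}_{\boldsymbol\theta}(T)\le K\,\mathbb E\sum_t\big(\|\hat a_t-a_t^*\|^2+(p_t-\hat p_t)^2\big)+KC\le KL^{15}\Psi .$$
Smaller values of $T$ are absorbed in $K$, since $\Psi\ge1$. The last sentence of the theorem follows from Lemma A.1(b) and (c). Q.E.D.

**Proof of Corollary 1.** Let $f_v=f(\cdot-v)$ and $d=d_\infty(|v|)$. Replacing $v$ by $-v$ if necessary, assume that the set $\{f>f_v\}$ contributes at least half of $\mathrm{Hel}^2(f,f_v)$.

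On each component interval $I$ of $A_t=\{f_v<(1-t)^2f\}$, we have $\sqrt{F(I)}-\sqrt{F(I-v)}\ge t\sqrt{F(I)}$. Hence $F(A_t)\le J_0\min\{1,d^2/t^2\}$, and
$$\mathrm{Hel}^2(f,f_v)\le2\int_0^12tF(A_t)\,dt\le2J_0d^2(1+\log d^{-2}).$$
The right side is increasing in $d\in(0,1]$.

The superlevel sets of $\sqrt f$ are nested intervals. By the layer-cake formula, $\int\sqrt{ff_v}$ is therefore nonincreasing in $|v|$. Taking the infimum over $|v|\ge u$ and using Lemma A.1(b), we obtain
$$H_\infty(u)^2\le K\Lambda_\infty(u)^2\log(e/u).$$
Values $u<1/T$ contribute at most one to $\Psi_{\Lambda_\infty}$, and $\Psi_{H_\infty}\ge1/2$. So $\Psi_{\Lambda_\infty}\le K\Psi_{H_\infty}\log T$, and Theorems 1 and 2 apply.

If $f$ is log-concave, then $f_v/f$ is monotone on $\{f>0\}$, so $J_0=1$. Q.E.D.

**Proof of Corollary 2.** It suffices to show that
$$\Lambda_z(u)^2\ge u^\gamma/K,\qquad H_z(u)^2\le Ku^\gamma\log(e/u),\qquad 0<u\le1,\tag{A.3}$$
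for cutoffs allowed in Theorems 2 and 1, respectively. The two terms in $\Psi$ then balance, up to logarithms, at $u=(C/T)^{1/(2+\gamma)}$.

*Lower bounds on $\Lambda_z$.* Lemma A.1(b) always gives the exponent $2$. If the noise has a smallest value $\underline\varepsilon$, take $I=[\underline\varepsilon,\min\{\underline\varepsilon+u,z\})$. Then $F(I-v)=0$ for all $v\ge u$. This gives the exponent $\gamma_1$ for gamma and beta noise, and $0$ for Poisson noise.

For beta noise with observed demand or with $\underline z>\overline\varepsilon$, we may take $z>\overline\varepsilon$. Let $I=(\overline\varepsilon,z)$, so that $F(I)=0$. If $u\le v\le z-\overline\varepsilon$, then $F(I-v)\ge u^{\gamma_2}/K$. If $v>z-\overline\varepsilon$, Lemma A.1(b) gives $d_z(v)\ge1/K$. This gives the exponent $\gamma_2$.

*Upper bounds on $H_z$.* For Poisson noise, use $H_z^2\le2$. For the other laws, let $\psi=\sqrt f$, whose derivative is square integrable away from the endpoints of the support. At distance $t$ from an endpoint with shape parameter $\gamma'$, we have $\psi^2\le Kt^{\gamma'-1}$ and $(\psi')^2\le Kt^{\gamma'-3}$.

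Consider a shift of size at most $u$, with $u$ small. Points within $2u$ of that endpoint contribute at most $Ku^{\gamma'}$ to $\mathrm{Hel}^2$. By the Cauchy–Schwarz inequality, the other points contribute at most $Ku^2(1+\int_u^1t^{\gamma'-3}dt)$ per endpoint, and at most $Ku^2$ for normal noise. Since $H_z\le H_\infty$, this covers every case except censored beta noise with $\overline z<\overline\varepsilon$.

In that case take $z\in(\overline z,\overline\varepsilon)$, which is interior to the support by Lemma A.1(c). For small $u$, the upper endpoint contributes nothing. The atom at $z$ contributes at most $Ku^2$, because its mass is positive and is Lipschitz in the shift. For $u$ bounded away from zero, the bound is trivial. Q.E.D.

**Proof of Theorem 3.** *Lower bound.* For $s\in(0,1]$, put
$$\eta=\eta_0\sqrt s,\qquad u=\min\{\eta,\delta_\eta/2\},\qquad n=\min\{T,\ 1+\lfloor\kappa_1/H_\infty(s)^2\rfloor\}.$$
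Since $\eta u\le s$, Proposition 7 applies to the first $n$ periods. As in the proof of Theorem 1, one of the constant sequences $\theta^\circ$ and $\theta^\eta$ has $\mathbb E\sum_t\Gamma_{\theta_t}(a_t)\ge n\eta^2/K$. With no changes, the benchmark can play $a_\theta^*$ in every period. The regret is thus at least $s\min\{T,H_\infty(s)^{-2}\}/K$.

*Upper bound.* Modify SMPO as follows. A round has one base period and one test period. Each episode runs successive windows of lengths $n_i=16^i$, which are always live. Their test sizes are $u_1=1$ and $u_i^2=\min\{1,\hat\sigma_{i-1}+1/T\}$. Steps 1 and 2 are unchanged. The proofs of Propositions 3 and 4 still apply, so on $\mathcal E$ there are at most $KL^3$ episodes, each with at most $L$ windows.

Write $\Phi=\Phi_{\Lambda_\infty}(T)\ge1$, and work on $\mathcal E$. If $0<v<\min\{1,\hat\sigma_i\}$, then $\Lambda_\infty(v)\le6e_{n_i}$, so $\Phi\ge vn_i/(36L^2)$. It follows that $n_iu_i^2\le KL^2\Phi$ for every window that is started.

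Since $2e_{n_{i-1}}=8e_{n_i}$, Proposition 3(a) also gives $\hat\sigma_i\le\hat\sigma_{i-1}$. If $u_i<1$, then $\hat\sigma_i\le u_i^2$, and so $r\le L^2(n_i^{-1/2}+2u_i)$. Hence, if window $i$ ends without an update,
$$\|\hat a-a_\theta^*\|^2\le KL^4(1/n_i+u_i^2).$$
This inequality is trivial if $u_i=1$.

The sum of $\|(p_t,\hat y_t)-a_\theta^*\|^2$ over window $i+1$ is therefore at most $KL^6\Phi$. Over the first window it is at most $K$. Summing over windows and episodes and applying Proposition 2 gives the bound $KL^{10}\Phi$. The rates for Table 2 follow from (A.3). Q.E.D.
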